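# A Randomized Global Newton Iteration for Polynomial Equations on Complex Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a polynomial map from a connected complex algebraic matrix group to its Lie algebra, whose differential is invertible somewhere. The group is given by its Lie algebra and a parametrization, and all data are Gaussian rational. We present a randomized Newton continuation that needs no initial guess or start system and finds $y$ with $\|f(y)\|\le\varepsilon$. For every such $f$, its bit cost is polynomial in the input size, in $\log(1/\varepsilon)$, and in the mean square condition number $\rho$ of the equations $f(y)=b$. This number can be exponentially large, and the dependence on it cannot be removed. If $f$ has the generic number of regular zeros, the method computes an almost uniformly distributed zero of $f$ itself. The cost bound involves neither the number of zeros nor their individual conditioning, and zeros at infinity are allowed. The proof uses arithmetic intersection theory. We bound $\rho$ for several families, including a problem on the Grassmann manifold.

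## 1 Motivation

Implicit methods on a Lie group $G$ lead to equations

$$f(y)=0,\qquad f:G\to\mathfrak g. \tag{1}$$

Owren and Welfert [16] introduced the metric-free iteration $y\mapsto y\cdot\exp(-\mathrm df_y^{-1}f(y))$ and proved that it converges quadratically near a regular zero. Computable criteria for being near enough came later [14]. These results do not say how to get there. This paper treats that global problem for polynomial maps on complex algebraic groups.

The obvious plan is to pick any $y_0$, move $b$ from $f(y_0)$ to $0$, and follow a solution of $f(y)=b$ by Newton steps [18]. For general $b$ this equation has a fixed number $D$ of solutions, often exponentially large. The difficulty is that $y_0$ need not be a typical one. Even when the average solution is easy to follow, the one at hand might not be.

The analyses of Smale's 17th problem in [2, 3, 12] avoid this difficulty through unitary symmetry, which supplies a uniformly distributed starting zero. They bound the cost for random systems, or by a power of the condition number of the instance. There are extensions to random systems of low evaluation cost [4, 11], and a condition-based theory on tori [15].

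A prescribed family of equations usually lacks such symmetry. It also tends to have far fewer solutions than its Bézout number. A generic perturbation then creates large spurious zeros, so a small backward error says little about (1). In practice such families are solved by monodromy, whose analysis in [7] assumes that random loops give uniformly random permutations. Symbolic methods [17] have a cost that grows at least like $D$.

We show that no symmetry is needed. The relevant parameter is

$$\rho(f)=\frac{\text{degree of the curve } f^{-1}(\text{general affine line})}{D}, \tag{2}$$

which is also the mean square condition number of the equations $f(y)=b$. For Gaussian rational data as in Section 2.1, with $\det \mathrm df\not\equiv0$, we prove the following.

- A point with $\|f(y)\|\le\varepsilon$ can be computed in randomized time polynomial in the input size, $\rho(f)$ and $\log(1/\varepsilon)$. This holds for every $f$, and the residual is absolute.
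- If $f$ has at least $\chi D$ regular zeros, one of them can be computed, with a distribution within $\chi$ of uniform, at a cost that is also polynomial in $1/\chi$.
- Continuation along a Brownian path from our random starting point equidistributes over all $D$ solutions. The Brownian time required is polynomial in the input size, whatever $\rho(f)$ and $D$ are.

Thus a bound on the *average* conditioning of a family gives an algorithm for *each* of its members.

Several ideas are borrowed. The main tools are inequalities of Zhang [23] and Yuan [22], the latter an arithmetic form of Siu's bigness criterion. Varying the metric in Zhang's inequality is due to Szpiro, Ullmo and Zhang [19]. Monge–Ampère equations are used to control a Laplacian in [9], and Brownian motion is used in value distribution theory in [5]. Step control from Taylor coefficients appears in [20], and its estimation in random directions in [4].

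Section 2 fixes the notation and recalls these tools. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 contains examples, and Section 6 discusses limitations. One technical proof is placed in the Appendix.

## 2 Background and Notations

### 2.1 The data

Let $K=\mathbb Q(i)$, and let $G\subset \mathrm{SL}(N,\mathbb C)$ be a connected algebraic group of dimension $n\ge1$. The input consists of

- a basis of $\mathfrak g$ with entries in $\mathbb Z[i]$, by which we identify $\mathfrak g$ with $\mathbb C^n$;
- a map $\Phi:(\mathbb C^*)^l\to G$ with Zariski dense image, written as a product of matrices of Laurent polynomials over $K$;
- the $n$ components of $f$, written as division-free arithmetic formulas in the entries of $y$, with constants in $K$.

For $\mathrm{SL}(N,\mathbb C)$ one can take for $\Phi$ a product of elementary matrices. For $\mathrm{SO}(N,\mathbb C)$ one can take a product of plane rotations with cosines $(t_j+t_j^{-1})/2$. Tori are included, and so is $\mathbb C^n$, as a group of translations in $\mathrm{SL}(n+1,\mathbb C)$.

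The bit length of the input is $\sigma$, and the degree of $f$ is $d\le\sigma$. After multiplying $f$ by an integer, we assume that its coefficients lie in $\mathbb Z[i]$. Norms are Euclidean, and $\langle z\rangle=(1+\|z\|^2)^{1/2}$. The symbol poly stands for a quantity bounded by a universal polynomial in its arguments.

As in [16], put

$$\mathrm df_y(u)=\frac{d}{dt}\Big|_{t=0}f(y\cdot\exp(tu)),\qquad \Delta(y)=\det \mathrm df_y .$$

Then $\Delta$ is a polynomial over $\mathbb Z[i]$ of degree at most $nd$. **We assume throughout that $\Delta\not\equiv0$ on $G$.** A zero of $f$ is *regular* if $\Delta\neq0$ there.

The starting point is $y_0=\Phi(t)$, with $t$ uniformly distributed on the torus $|t_1|=\dots=|t_l|=1$. Let $\nu$ be a common denominator of the coefficients of $\Phi$. Fix an integer $h=\mathrm{poly}(\sigma)$ such that, for all such $t$,

$$h\ \ge\ d\log\nu+\log\max(\langle y_0\rangle,\langle f(y_0)\rangle). \tag{3}$$

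### 2.2 The mean condition number

Outside a hypersurface $\Sigma\subset\mathbb C^n$, the map $f$ is an unramified covering with $D$ sheets. It has at most $D$ regular zeros, and exactly $D$ if $0\notin\Sigma$.

By resolution of singularities, there is a smooth projective $X\supset G$ over $K$ on which $y\mapsto[1:y]$ and $y\mapsto[1:f(y)]$ extend to morphisms. Let $H$ and $L$ be the pull-backs of $\mathcal O(1)$ under these two maps. Let $\omega_H$ and $\omega$ be the pull-backs of the Fubini–Study forms, with $dd^c=\frac i\pi\partial\bar\partial$. Then $D=L^n$.

The probability measure $\mu=\omega^n/D$ is obtained by drawing $b$ from the Fubini–Study distribution and choosing uniformly among the solutions of $f(y)=b$. By Bertini's theorem,

$$\rho(f)=\frac{H\cdot L^{n-1}}{L^n}=\frac1n\int \operatorname{tr}_\omega\omega_H\;d\mu .$$

The integrand is the squared Hilbert–Schmidt norm of the inverse differential in the Fubini–Study metrics. This is why we call $\rho(f)$ the mean square condition number.

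From now on $\rho\ge\max(1,\rho(f))$ is an integer. The positive integers $H^j\cdot L^{n-j}$ form a log-concave sequence, by the Khovanskii–Teissier inequalities [13, §1.6]. Hence

$$(L+tH)^n\le(1+t\rho)^nD\qquad(t\ge0). \tag{4}$$

### 2.3 Heights

Choose a very ample bundle $E$ on $X$. Let $\mathcal X$ be the closure of $X$, over $\mathbb Z[i]$, in the product of the three projective spaces belonging to $H$, $L$ and $E$. The Fubini–Study metrics give nef hermitian bundles $\bar H,\bar L,\bar E$ on $\mathcal X$. All their arithmetic intersection numbers are nonnegative. We divide these numbers by $[K:\mathbb Q]$ and use absolute logarithmic heights.

Let $\bar{\mathcal N}$ have curvature $\omega_{\mathcal N}$, and let $u$ be a smooth real function on $X(\mathbb C)$. We write $\bar{\mathcal N}(u)$ for the result of multiplying the metric by $e^{-u}$. This adds to the height of a point the mean of $u$ over its $K$-conjugates, and

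$$\bar{\mathcal N}(u)^{n+1}=\bar{\mathcal N}^{n+1}+\sum_{j=0}^n\int u\;\omega_{\mathcal N}^j\wedge(\omega_{\mathcal N}+dd^cu)^{n-j}. \tag{5}$$

**Theorem 2.1** (Zhang [23, Theorem 5.2]) *Suppose that $\bar{\mathcal N}$ is ample on $X$, nef on the fibres of $\mathcal X$, and has semipositive curvature. If every nonempty Zariski open subset of $X$ contains algebraic points of height at most $c$, then $\bar{\mathcal N}^{n+1}\le(n+1)\,c\,\mathcal N^n$.*

**Theorem 2.2** (Yuan [22, Theorem 2.2]) *Suppose that $\bar{\mathcal M},\bar{\mathcal N}$ are nef and $\bar{\mathcal M}^{n+1}>(n+1)\bar{\mathcal M}^n\cdot\bar{\mathcal N}$. Then some positive multiple of $\bar{\mathcal M}-\bar{\mathcal N}$ has a nonzero section over $\mathcal X$ of supremum norm at most $1$.*

Yuan assumes ampleness. The nef case follows by adding the same small ample class to both bundles.

**Lemma 2.1** *Let $t\ge0$ and $\delta>0$ be rational, and suppose that $\bar{\mathcal N}=(\bar L+t\bar H+\delta\bar E)(u)$ has semipositive curvature. Then*

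$$\bar{\mathcal N}^{n+1}\le(n+1)\,\mathcal N^n\,\big[(1+t)h+C\delta+\mathbb E\,u(y_0)\big],$$

*where $C$ does not depend on $t,\delta,u$.*

**Proof:** Fix a nonempty open $U\subset G$ defined over $K$. Consider the tuples of $q$-th roots of unity that $\Phi$ maps into $U$. They form a Galois-stable set, whose proportion among all such tuples tends to $1$ as $q\to\infty$.

At their images, $\nu(1,y)$ and $\nu^d(1,f(y))$ have algebraic integer coordinates. By (3), the $\bar H$- and $\bar L$-heights are at most $h$. After shrinking $U$, the embedding given by $E$ is described by fixed polynomials, so the $\bar E$-heights are at most some $C$.

The average contribution of $u$ to the heights is a Riemann sum converging to $\mathbb E\,u(y_0)$. At least one point has height no larger than the average. Theorem 2.1 now gives the claim. **Q.E.D.**

## 3 Two phases of Newton iteration

### 3.1 The Newton flow

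It is convenient to make the target homogeneous. Put

$$\hat G=\{x=\operatorname{diag}(\lambda,\lambda^{-1},y):\ \lambda\in\mathbb C^*,\ y\in G\},\qquad F(x)=\lambda\,(1,f(y))\in\mathbb C^{n+1}.$$

On $\hat G$ we have $\hat\Delta:=\det\mathrm dF=\lambda^{n+1}\Delta$. The solution of the Lie-type equation

$$x'=x\cdot \mathrm dF_x^{-1}(\zeta),\qquad x(0)=x, \tag{6}$$

satisfies $F(x(t))=F(x)+t\zeta$. One Lie–Euler step for (6), with $\zeta=-F(x)$, is Version 1 of [16]. We use steps of high order instead.

In the variable $\mathbf x=(x,1/\hat\Delta(x))$, equation (6) is polynomial. Write $\mathbf x(t)=\sum_jP_j(x,\zeta)t^j$. Each $P_j$ is a homogeneous polynomial of degree $j$ in $\zeta$.

**Lemma 3.1** *For each $M\ge2$ there are $J$ and $\Lambda$, with $J,\log\Lambda=\mathrm{poly}(\sigma,\log M)$, that have the following property. Suppose that $x\in\hat G$, $\hat\Delta(x)\ne0$, and*

$$\|P_j(x,\zeta)\|\le 2^{1-j}M\qquad(0\le j\le J). \tag{7}$$

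*Then $\mathbf x(t)$ is holomorphic for $|t|\le3/2$. From approximations of $x$ and $\zeta$ with error $\delta\le\Lambda^{-2}$, one can compute $x(1)$ with error $\Lambda\delta$ in $\mathrm{poly}(\sigma,\log M,\log(1/\delta))$ bit operations.*

The proof is in the Appendix. To *test* a step, we compare computed values of $\|P_j\|$ with $\frac32 2^{-j}M$. A step that passes satisfies (7), and a step with $\|P_j\|\le2^{-j}M$ for $0\le j\le J$ passes.

### 3.2 The ideal process

Let $V\subset\mathbb C^{n+1}$ be a complex subspace, and let $v$ be the orthogonal projection of $w=F(x)$ on $V$. A *walk in $V$* moves $v$ by complex Brownian motion, with generator $\sum\partial_j\bar\partial_j$. It keeps $w-v$ fixed and lifts the path continuously to $\hat G$. It stops when the clock

$$A(t)=\int_0^t\frac{dt'}{2\|v(t')\|^2}$$

reaches an independent exponential variable $T$ of mean $1/\beta$. By Itô's formula, $\log\|v\|$ is, in the time $A$, a standard real Brownian motion with drift $\dim V-1$.

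The process starts at $\lambda=1$, $y=y_0$ and has two phases.

- **Phase 1** is a walk in $V=\mathbb C^{n+1}$. Its endpoint in $G$ is $y_1$, and $b_1=f(y_1)$.
- **Phase 2** is a walk in the line $V=\mathbb C\,(0,b_1)$. Its endpoint in $G$ is $y_2$, and $b_2=f(y_2)$.

A holomorphic function of such a process is a conformal local martingale. If it starts at a nonzero value, it almost surely never vanishes, and the logarithm of its modulus is a local martingale. Since $f(y_0)\notin\Sigma$ almost surely, the path avoids $\lambda=0$ and $\Sigma$. The lift therefore exists.

During Phase 1, $y$ is a diffusion in the time $A$, with generator $\operatorname{tr}_\omega dd^c$. By unitary invariance it suffices to check this at $w=(\lambda,0)$. There both operators equal $2\sum\partial_{b_j}\bar\partial_{b_j}$.

### 3.3 The algorithm

The step length is governed by

$$\gamma(x)=\max\Big\{\|v\|^{-1},\ \big(\|P_j(x,\theta)\|/M\big)^{1/j}\ :\ 1\le j\le J,\ \theta\in V,\ \|\theta\|=1\Big\}.$$

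Replace the maximum over $\theta$ by the maximum over $k$ independent uniform directions. Multiply the result by $3(n+1)$, and let $\tilde\gamma$ be a rational approximation within five percent.

**Lemma 3.2** *With probability at least $1-2^{-k}$,*

$$\gamma\le\tilde\gamma\le4(n+1)\gamma. \tag{8}$$

**Proof:** We may assume that the maximum is attained at some $j$ and $\theta^*$. Compose $P_j$ with a unit linear form to get a scalar polynomial $P$ with $|P(\theta^*)|=\|P_j(x,\theta^*)\|$. Let $\theta_1$ be the coordinate of $\theta$ along $\theta^*$. Jensen's formula in $\theta_1$ gives

$$\mathbb E\,\frac1j\log\frac{|P(\theta^*)|}{|P(\theta)|}\le-\mathbb E\log|\theta_1|\le\frac12\log\big(e(n+1)\big).$$

The random variable on the left is nonnegative. By Markov's inequality, each direction gives at least $\gamma/(e(n+1))$ with probability at least $1/2$. **Q.E.D.**

The parameters $\eta,\varepsilon_0,\beta,M,k,S$ below are chosen in Section 4.4.

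**RANDOMIZED NEWTON ITERATION**

- Draw $y_0$. In each of the two phases, draw $T$, set the clock to $0$, and repeat the following until the clock reaches $T$.
  1. Compute $\tilde\gamma$, and put $\tau=\eta^2/(2(n+1)k\tilde\gamma^2)$.
  2. Advance the clock by $\tau/(2\|v\|^2)$, shortening $\tau$ if this would pass $T$.
  3. Draw a Brownian increment $\zeta\in V$ of duration $\tau$. Test the step, and replace $x$ by $x(1)$.
- Check that $\|f(y)\|\le\varepsilon_0$.
- *Version A:* return $y$. *Version B:* take one more tested step, with $\zeta=-v$, and return $y$.

The algorithm reports failure if a test or check fails, if a phase needs more than $S$ steps, or if the working precision cannot settle an evaluation or comparison. Real random variables are generated from fair coins and are read only to that precision. By Lemma 3.1, any output approximates an exact point of $G$ with $\|f(y)\|\le\varepsilon_0$. In Version B this point is a regular zero.

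## 4 Convergence analysis

**Theorem 4.1 (global convergence)** *Let $G$ and $f$ be given as in Section 2.1, with $\Delta\not\equiv0$. Let an integer $\rho\ge\max(1,\rho(f))$ and numbers $\varepsilon,\chi\in(0,1/2)$ be given.*

- *(a) Repeated runs of Version A return, with probability at least $1/2$, a matrix within $\varepsilon$ of a point $y\in G$ with $\|f(y)\|\le\varepsilon$. The cost is $\mathrm{poly}(\sigma,\rho,\log(1/\varepsilon))$ bit operations.*
- *(b) Suppose that $f$ has at least $\chi D$ regular zeros. Repeated runs of Version B return, with probability at least $1/2$, a matrix within $\varepsilon$ of a regular zero. Given success, the law of this zero is within total variation distance $\chi$ of the uniform law on the regular zeros. The cost is $\mathrm{poly}(\sigma,\rho,1/\chi,\log(1/\varepsilon))$ bit operations.*

*In both cases the only other outcome is a report of failure.*

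### 4.1 An a priori estimate

Solutions of $f(y)=b$ can escape to infinity while $b$ stays bounded. The next lemma shows that a single holomorphic function must be very small whenever this happens. The algorithm never computes this function.

**Lemma 4.1** *Put $a=2n\rho$ and $c=13n\rho h$. There are an integer $m\ge1$ and a nonzero regular function $s\in K[G]$ such that*

$$|s(y)|\,\langle y\rangle^m\le e^{cm}\langle f(y)\rangle^{am}\qquad(y\in G). \tag{9}$$

*For points over any non-archimedean valued field containing $K$, with maximum norms,*

$$|s(y)|\max(1,|y|)^m\le\max(1,|f(y)|)^{am}. \tag{10}$$

*Moreover,*

$$\mathbb E\,\tfrac1m\log|s(y_0)|\ge-ah,\qquad \mathbb E\log|\Delta(y_0)|\ge-nh. \tag{11}$$

**Proof:** Apply Lemma 2.1 with $u=0$ and $t=1/(n\rho)$, and let $\delta\to0$. By nonnegativity of the intersection numbers and (4),

$$(n+1)\,t\,\bar L^n\cdot\bar H\le(\bar L+t\bar H)^{n+1}\le(n+1)\,eD\cdot2h .$$

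So $\bar L^n\cdot\bar H\le6n\rho hD$. For the nef bundle $\bar{\mathcal M}=(a\bar L)(c)$ we get

$$\bar{\mathcal M}^{n+1}\ge(n+1)\,c\,a^nD,$$

$$\bar{\mathcal M}^n\cdot\bar H=a^n\bar L^n\cdot\bar H+nc\,a^{n-1}L^{n-1}\cdot H\le a^nD\,(6n\rho h+c/2)<c\,a^nD .$$

Theorem 2.2 provides a nonzero section of $m(\bar{\mathcal M}-\bar H)$ of norm at most $1$. The first homogeneous coordinates trivialize $L$ and $H$ on $G$, and turn this section into a function $s$. The norm bound is (9). A point over a valued field extends to a point of $\mathcal X$ over the valuation ring, so integrality of the section gives (10).

Now apply (10) to the point $\Phi$ over $K(t_1,\dots,t_l)$, with the Gauss valuation at each prime. It follows that $\nu^{dam}\,s\circ\Phi$ is a Laurent polynomial over $\mathbb Z[i]$. So is $\nu^{nd}\Delta\circ\Phi$, and both are nonzero. By Jensen's formula, one variable at a time, the mean of the logarithm of the modulus of such a polynomial on the unit torus is nonnegative. This proves (11). **Q.E.D.**

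**Lemma 4.2** *The sum of $\log\|y^*\|+\log^+|\Delta(y^*)|^{-1}$ over the regular zeros $y^*$ is at most $D\cdot\mathrm{poly}(\sigma,\rho)$.*

**Proof:** Let $q(y)$ be either $\Delta(y)$ or an entry of $y$. Define

$$Q(b,Y)=\prod_{f(y)=b}s(y)^{nd}\,(Y-q(y))^m .$$

This is a field norm, so it belongs to $K(b)[Y]$. By (9) its coefficients are locally bounded in $b$, hence polynomials. Applying (10) to extensions of the Gauss valuations of $K(b)$ shows that $Q\in\mathbb Z[i][b,Y]$. By (9) again, $|Q|\le e^{mDc'}$ on the unit torus, with $c'=\mathrm{poly}(\sigma,\rho)$.

The regular zeros lie on distinct holomorphic branches $y^*(b)$ near $b=0$. So $Q$ is divisible there by $\prod_{y^*}(Y-q(y^*(b)))^m$. Among the monomials in $b$ that occur in $Q$, take one of least total degree, and let $Q_0(Y)$ be its coefficient. Then $Q_0\in\mathbb Z[i][Y]$ is nonzero and is divisible by $\prod_{y^*}(Y-q(y^*))^m$. It is bounded by $e^{mDc'}$ on $|Y|=1$.

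The highest and the lowest nonzero coefficients of $Q_0$ have modulus at least $1$. Jensen's formula therefore gives

$$\sum_{y^*}\log^+|q(y^*)|\le Dc',\qquad\sum_{q(y^*)\neq0}\log^+|q(y^*)|^{-1}\le Dc' .$$

Summing over the choices of $q$ finishes the proof. **Q.E.D.**

### 4.2 Equidistribution over the solutions

**Theorem 4.2 (mixing)** *For data as in Section 2.1 and every $\beta>0$, the relative entropy of the law of $y_1$ with respect to $\mu$ is at most $\beta h$. In particular, their total variation distance is at most $\sqrt{\beta h/2}$.*

**Proof:** By the Donsker–Varadhan formula [6] and Pinsker's inequality, it suffices to show that

$$\mathbb E\,g(y_1)\le\log\int e^g\,d\mu+\beta h \tag{12}$$

for every smooth real $g$ on $X(\mathbb C)$.

For rational $\delta>0$, the form $\omega_\delta=\omega+\delta\omega_E$ is Kähler. Let $D_\delta=\int\omega_\delta^n$ and $\mu_\delta=\omega_\delta^n/D_\delta$. By the theorem of Aubin and Yau [1, 21], there is a smooth $u$ with

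$$\omega_u:=\omega_\delta+dd^cu>0,\qquad \omega_u^n=e^{\beta u+g}\,\omega_\delta^n .$$

The maximum principle gives $\beta|u|\le\|g\|_\infty$.

• We first bound $\mathbb E\,u(y_0)$ from below. Put $\mu_u=\omega_u^n/D_\delta$. Since $\int u\,dd^cu\wedge\Theta\le0$ for every closed positive form $\Theta$, each integral in (5) is at least $D_\delta\int u\,d\mu_u$. Lemma 2.1 with $t=0$ then gives

$$\int u\,d\mu_u\le h+C\delta+\mathbb E\,u(y_0).$$

Also $\int e^g d\mu_\delta=\int e^{-\beta u}d\mu_u$. By Jensen's inequality,

$$-\beta\,\mathbb E\,u(y_0)\le\beta(h+C\delta)+\log\int e^g\,d\mu_\delta . \tag{13}$$

• Next we follow $u$ along the diffusion. A positive definite $n\times n$ matrix satisfies $\operatorname{tr}\ge n+\log\det$. Since $\omega_\delta\ge\omega$, we have on $f^{-1}(\mathbb C^n\setminus\Sigma)$

$$\operatorname{tr}_\omega dd^cu\ \ge\ \beta u+g-\delta\operatorname{tr}_\omega\omega_E .$$

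Let $\vartheta$ be the exit time of the unstopped diffusion, measured by the clock $A$, from a compact subset of this open set. Dynkin's formula for $e^{-\beta A}u(y)$ gives

$$\mathbb E\int_0^\vartheta\beta e^{-\beta A}g(y)\,dA\le-\beta\,\mathbb E\,u(y_0)+\|g\|_\infty\,\mathbb E\,e^{-\beta\vartheta}+C'\delta ,$$

where $C'$ depends on the compact set but not on $\delta$. Insert (13) and let $\delta\to0$. Then exhaust the open set by compact subsets. Since $\vartheta\to\infty$ almost surely, we obtain (12). **Q.E.D.**

Under $\mu$, the value $b=f(y)$ satisfies

$$\mathbb P(\|b\|^2\le t)=\big(t/(1+t)\big)^n . \tag{14}$$

### 4.3 The length of the path

Let $\mathcal K$ be the set where $\|\mathbf x\|\le M/2$ and $\|v\|\ge1/M$. Constants in $O(\eta)$ are absolute.

**Lemma 4.3** *Let $0<\eta\le1/10$ and $\beta\le\eta^2/h$. For some $M$ with $\log M=\mathrm{poly}(\sigma,\rho,1/\beta)$, the ideal process stays in $\mathcal K$ during both phases with probability $1-O(\eta)$.*

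**Proof:** Outside an event of probability $O(\eta)$, both variables $T$ are at most $\beta^{-1}\log(1/\eta)$, and $\|b_1\|^2\ge\eta$. The last bound follows from Theorem 4.2 and (14). Recall that $\log\|v\|$ is a Brownian motion with drift at most $n$. So for some $W=\mathrm{poly}(\sigma,1/\beta)$ we have $e^{-W}\le\|v\|\le\|w\|\le e^W$ throughout, with probability $1-O(\eta)$.

Stop the process if $\|w\|$ reaches $e^W$. Choose $c_0=\mathrm{poly}(\sigma)$, $c_0\ge0$, with $|\Delta(y)|\le e^{c_0}\langle y\rangle^{nd}$. By (9),

$$\begin{aligned}
Z_1&:=W-\log|\lambda|&&\ge\log\langle f(y)\rangle,\\
Z_2&:=c+aZ_1-\tfrac1m\log|s(y)|&&\ge\log\langle y\rangle,\\
Z_3&:=c_0+nd\,Z_2-\log|\Delta(y)|&&\ge\log^+|\Delta(y)|^{-1}.
\end{aligned}$$

Their sum $Z$ is a nonnegative local martingale through both phases. By (11), $\mathbb E\,Z(0)=\mathrm{poly}(\sigma,\rho,W)$. The maximal inequality for nonnegative supermartingales gives $\sup Z\le\mathbb E\,Z(0)/\eta$ with probability at least $1-\eta$. Finally, $\log\|\mathbf x\|\le W+(n+1)Z+1$. **Q.E.D.**

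Fix a phase. Let $\Omega$ be the set of $x\in\hat G$ with $\|\mathbf x\|<M$ and $v\ne0$, such that $F(x)$ lies in the affine space of the walk. The map $x\mapsto v$ makes $\Omega$ a Riemann domain over $V$. Let $r(x)$ be the radius of the largest ball about $v$ that lifts to $\Omega$ through $x$. Cauchy's inequalities, together with $r\le\|v\|$, give

$$\gamma(x)\le1/r(x). \tag{15}$$

**Lemma 4.4** *Let $I=\int r(x)^{-2}dt$, taken until the phase ends or the process leaves $\mathcal K$. Then $\mathbb E\,I=\mathrm{poly}(\sigma,\log M)$.*

**Proof:** The domain $\Omega$ is Stein. In Phase 1 it is the intersection of a ball with a closed affine variety in the $\mathbf x$-space, and in Phase 2 it is an open Riemann surface. By Oka's theorem [10, §5.4], $\psi=\log(R/r)$ is plurisubharmonic. Here $R=\exp\mathrm{poly}(\sigma,\log M)$ is a bound for $\|v\|$ on $\Omega$, so $\psi\ge0$. Cauchy's existence theorem for (6) shows that $\psi=\mathrm{poly}(\sigma,\log M)$ on $\mathcal K$.

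The function $r$ is locally $1$-Lipschitz. At each point it decreases with unit speed in some direction. Otherwise $r$ would exceed $r(x)/2$ on the whole sphere of radius $r(x)/2$. The branches centred on that sphere would then glue to a branch on a ball of radius larger than $r(x)$. Hence $|\nabla\psi|=1/r$ almost everywhere, and

$$\sum\partial_j\bar\partial_j\,\psi^2\ \ge\ \tfrac12|\nabla\psi|^2=\tfrac12r^{-2}$$

in the sense of distributions. Dynkin's formula for the squares of mollifications of $\psi$, followed by Fatou's lemma, gives $\mathbb E\,I\le2\max_{\mathcal K}\psi^2$. **Q.E.D.**

### 4.4 Proof of Theorem 4.1

• *Parameters.* In (a), let $\eta$ be a small absolute constant, and put $\varepsilon_0=\varepsilon$.

In (b), let $\eta$ be a small constant multiple of $\chi^2$. Call a regular zero *good* if $\|y^*\|$ and $|\Delta(y^*)|^{-1}$ are at most $e^\kappa$. By Lemma 4.2, some $\kappa=\mathrm{poly}(\sigma,\rho)/\eta$ leaves at most $\eta D$ regular zeros that are not good. Cauchy's existence theorem then gives $\varepsilon_0=\exp(-\mathrm{poly}(\sigma,\kappa))$ with the following property. The branch $y^*(b)$ through each good zero exists for $\|b\|\le3\varepsilon_0$, and $\|y\|$ and $|\Delta|$ vary on it by a factor of at most $2$.

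In both cases put

$$\ell=\lceil\log(3\sqrt n/\varepsilon_0)\rceil,\qquad \beta=\min\big(\eta^2/h,\ 1/(200\ell^2)\big),$$

and take $M$ from Lemma 4.3.

• *The ideal process.* By Theorem 4.2, we may assume that $y_1$ has law $\mu$, at the price of $\eta$ in total variation. In Phase 2 we have $f(y)=z\,b_1$, where, after rescaling time, $z$ is a stopped planar Brownian motion started at $1$ and independent of $y_1$. Lifting a fixed path that avoids $\Sigma$ is a bijection between fibres. Hence, given $b_2$, the point $y_2$ is uniform on $f^{-1}(b_2)$.

The final value of $\log|z|$ is a standard Brownian motion at an exponential time. It is at most $-\ell$ with probability $\frac12e^{-\ell\sqrt{2\beta}}>0.45$. By (14), $\|b_1\|\le3\sqrt n$ with probability greater than $0.89$. Thus

$$p:=\mathbb P(\|b_2\|\le\varepsilon_0)>0.4 .$$

• *The algorithm follows the ideal process.* In each phase, drive both by the same Brownian path. Call a step that starts in $\mathcal K$ *bad* if (8) fails, or if the path moves farther than $\eta/\tilde\gamma$ during the unshortened duration $\tau$. By Lemma 3.2 and the Gaussian maximal inequality, a step is bad with conditional probability at most $2^{-k}+4(n+1)e^{-k}$.

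Consider a step that is not bad. Every $\zeta\in V$ with $\|\zeta\|\le1/(2\gamma)$ passes the test. By Lemma 3.1, $\zeta\mapsto x(1)$ is an inverse branch on that ball, which contains the Brownian path of the step. So the step ends exactly at the Brownian lift.

As long as the lift is in $\Omega$ during this step, we have $r\le2/\gamma$, with $\gamma$ taken at the start of the step. Otherwise a lifted ball of radius greater than $2/\gamma$ would contain the whole path of the step, contradicting (15) at its starting point. So each complete step that is not bad and stays in $\mathcal K$ contributes to $I$ at least

$$\tau\gamma^2/4\ \ge\ \eta^2/\big(128(n+1)^3k\big).$$

By Lemma 4.4 and Markov's inequality, some $S=k\cdot\mathrm{poly}(\sigma,\log M,1/\eta)$ exceeds the number of such steps by at least $2$, with probability at least $1-\eta$. Choose $k$ polynomially large so that the first $S$ steps contain a bad one with probability at most $\eta$.

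It remains to compare the clocks. The sequence of unshortened steps does not depend on $T$. Before the first bad step, $v$ changes by at most $\eta\|v\|$ within each step. So the rates of the two clocks differ by a factor of at most $e^{3\eta}$. From the first bad step, exit from $\mathcal K$ or failure onwards, let the algorithm's clock run at the ideal rate.

Given the path and the steps, the two stopping times now have hazard rates within a factor $e^{3\eta}$. By thinning one Poisson process, they can be coupled to agree with probability at least $e^{-3\eta}$. Together with Lemma 4.3, this shows that the algorithm reaches the ideal endpoint, inside $\mathcal K$, with probability $1-O(\eta)$.

• *Precision and cost.* There are at most $2S+1$ steps, and each multiplies the error by at most $\Lambda$. The constant $\Lambda$ does not depend on the working precision. So $\log(1/\varepsilon)+S\cdot\mathrm{poly}(\sigma,\log M,1/\beta)$ digits suffice for the output, the tests and $\tilde\gamma$.

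The remaining comparisons involve $T$ and $\log\|b_2\|$, whose ideal laws have bounded densities. These comparisons, and the generation of Gaussian and exponential variables, fail at this precision with probability $O(\eta)$. One run therefore has the polynomial cost claimed.

• *Conclusion.* A run of Version A succeeds with probability at least $p-O(\eta)$. A constant number of runs proves (a).

For (b), suppose that $\|b_2\|\le\varepsilon_0$ and $y_2=y^*(b_2)$ for a good zero $y^*$. Along the last step, $f(y)=(1-t)b_2$ and $\lambda$ is constant. So $\|\mathbf x(t)\|\le M$ for $|t|\le2$. By Cauchy's inequalities the test is passed, and the output is $y^*$.

Distinct good zeros give distinct points $y^*(b_2)$. Conversely, by uniqueness of lifts, each zero can be returned from at most one point of the fibre. Up to a total error $O(\eta)$, a run therefore returns each good zero with probability $p/D$, and each other regular zero with probability at most $p/D$.

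There are at least $\chi D$ regular zeros, of which at most $\eta D$ are not good. So a run succeeds with probability at least $\chi/4$, and the conditional law is within $O(\eta/\chi)\le\chi$ of uniform. Taking the first success in $O(1/\chi)$ runs proves (b). **Q.E.D.**

**Remark 4.1** *In (b), $M$ does not depend on $\varepsilon$, and the zero found satisfies $\|y^*\|,\|\mathrm df_{y^*}^{-1}\|\le\exp\mathrm{poly}(\sigma,\rho,1/\chi)$. The radius of quadratic convergence in the proof of [16, Theorem 4.3] is therefore at least $\exp(-\mathrm{poly}(\sigma,\rho,1/\chi))$.*

**Remark 4.2** *The correctness of an output does not depend on the bound $\rho\ge\rho(f)$. If no bound is known and only one solution is wanted, one can try $\rho=1,2,4,\dots$ in turn.*

## 5 Examples

**Example 5.1 (the dependence on $\rho$ is necessary)** On $G=\mathbb C^n$, let

$$f(y)=(y_1-4,\ y_2-y_1^2,\ \dots,\ y_n-y_{n-1}^2).$$

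Here $D=1$ and $\rho(f)=2^{n-1}$. If $\|f(y)\|\le1$, then $|y_1|\ge3$ and $|y_{j+1}|-1\ge(|y_j|-1)^2$. So $|y_n|>2^{\rho(f)}$, and writing the answer in binary takes at least $\rho(f)$ digits.

**Example 5.2 (coercive maps)** Suppose that $\|y\|\le C\langle f(y)\rangle^{\alpha}$ on $G$, for some $C$ that need not be known or small. On the preimage of a general line, a linear form in $y$ then has at most $\alpha D$ poles, counted with multiplicity. Hence $\rho(f)\le\alpha$.

This applies with $\alpha=1/d$ when the degree $d$ parts of the components of $f$ have no common zero on the boundary of $G$ in projective space. That is the case for general $f$ of degree $d$ on any $G$, for instance on $\mathrm{SO}(N,\mathbb C)$.

**Example 5.3 (arbitrary dominant maps, with a fraction of the equations dropped)** Let $f:\mathbb C^n\to\mathbb C^n$ have degree $d$ and $\Delta\not\equiv0$. Let $0<\alpha<1$ and $1\le j\le(1-\alpha)n$. Compose $f$ with general affine maps $\mathbb C^j\to\mathbb C^n$ and $\mathbb C^n\to\mathbb C^j$ over $K$, and call the result $g$.

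Put $e_j=L^j\cdot H^{n-j}$, so that $1\le e_j\le d^j$. By Bertini's theorem, $g$ has $e_j$ sheets and $e_j$ regular zeros, and $\rho(g)=e_{j-1}/e_j$. Log-concavity gives

$$\rho(g)^{\,n-j+1}\le e_{j-1}/e_n\le d^{\,j-1},\qquad\text{so}\qquad\rho(g)\le d^{1/\alpha}.$$

For fixed $\alpha$, a zero of $g$ can thus be computed in randomized time polynomial in the size of $g$, however $f$ behaves at infinity.

**Example 5.4 (a homogeneous manifold)** Let $k\ge1$, let $p\ge2$ be even, and put $q=k+p(k+1)/2$. Given $p$ quadratic forms on $\mathbb C^q$ with coefficients in $K$, we seek a $k$-dimensional subspace on which they all vanish. This is a zero of a section of $\mathcal E=(\mathrm{Sym}^2\mathcal S^*)^{\oplus p}$ on the Grassmann manifold, where $\mathcal S$ is the tautological bundle. The rank of $\mathcal E$ equals the dimension $k(q-k)$.

Write the subspace as the graph of a matrix $Y$, and write the forms in blocks $A_\iota,B_\iota,C_\iota$. The equations are

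$$A_\iota+B_\iota Y+Y^TB_\iota^T+Y^TC_\iota Y=0\qquad(\iota=1,\dots,p). \tag{16}$$

Let $f(Y,B,C)$ be the triple $(A,B,C)$ determined by (16), minus the given triple. This is a polynomial map between vector spaces of equal dimension.

The bundle $\mathcal E$ is generated by the sections that come from quadratic forms. Applying the Chern class formula for zero loci [8] to a general section and a general pencil gives

$$D=\int c_{\rm top}(\mathcal E),\qquad \rho(f)\,D\le D+\int c_1(\mathcal S^*)\,c_{{\rm top}-1}(\mathcal E).$$

Let $x_1,\dots,x_k$ be the Chern roots of $\mathcal S^*$, and put $\partial=\sum\partial/\partial x_i$. Then

$$c_1=\sum x_i,\qquad c_{\rm top}=\prod_{i\le j}(x_i+x_j)^p,\qquad c_{{\rm top}-1}=\tfrac12\partial c_{\rm top}.$$

By orthogonality of the Schur polynomials, the integral of a class $\phi$ is $1/k!$ times the residue at $0$ of $\phi\prod_{i\ne j}(x_i-x_j)\prod x_i^{-q}$. On the unit torus, $(x_i\pm x_j)^2=\pm x_ix_j|x_i\pm x_j|^2$. Since $p$ is even, $D$ is the mean over this torus of the nonnegative function

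$$\varpi=\frac1{k!}\prod_{i\le j}|x_i+x_j|^p\prod_{i<j}|x_i-x_j|^2 .$$

In particular $D>0$, so $\Delta\not\equiv0$.

The residue of $\partial\big(c_1c_{\rm top}\prod_{i\ne j}(x_i-x_j)\prod x_i^{-q}\big)$ vanishes, and $\partial(x_i-x_j)=0$. Therefore

$$kD+2\int c_1c_{{\rm top}-1}=q\cdot\operatorname{mean}\Big(\big|\textstyle\sum x_i\big|^2\varpi\Big)\le qk^2D .$$

Thus $\rho(f)\le1+qk^2/2$.

By Theorem 4.1(a), for *any* such forms we can approximate a subspace on which forms within $\varepsilon$ of the given ones vanish, in randomized time polynomial in the input size and $\log(1/\varepsilon)$. For forms outside a proper algebraic subset, part (b) samples almost uniformly from the subspaces of the given forms themselves.

The system (16) is very deficient. Its Bézout number in $Y$ is $2^{k(q-k)}$, whereas $D\le2^{-k(k-1)}\,2^{k(q-k)}$. This follows by using $|x_i+x_j|^p\le2^{p-2}|x_i+x_j|^2$ in $\varpi$.

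## 6 Concluding remarks

For polynomial equations with Gaussian rational data on complex algebraic groups, a zero can be reached at a cost polynomial in the input size and the mean condition number, provided a fixed fraction of the generic number of zeros is present and regular. Without that proviso, any prescribed residual can be reached. The arithmetic of the coefficients does the work that unitary symmetry does in earlier analyses.

- **Real groups and implicit integrators.** The zeros found are complex. The theorem does not find real zeros on $\mathrm O(N,\mathbb R)$. Nor does it cover the transcendental implicit Euler equation of [16], or select the particular branch that an integrator requires.
- **Large mean condition number.** For a given family, $\rho(f)$ must be bounded separately. This is a question about two intersection numbers, as in Example 5.4. Some problems with exponential $\rho(f)$ are easy by other means, for example by substitution in floating-point arithmetic in Example 5.1.
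- **Practical cost.** We have not tried to reduce the degrees of the polynomial bounds, and we make no claim about the speed of an implementation.

## Appendix

**Proof of Lemma 3.1:** The polynomials $F$ and $\hat\Delta$, and hence (6), make sense for matrices outside $\hat G$ as well. In this appendix, constants implied by $O(\cdot)$ have size $\exp\mathrm{poly}(\sigma,\log M)$, and $\delta$ is smaller than a suitable inverse of such a constant.

• *Shadowing.* Let $p(t)$, $0\le t\le1$, be a $C^1$ matrix path such that $p$, $p^{-1}$ and $1/\hat\Delta(p)$ are $O(1)$. Suppose that

$$\operatorname{dist}(p^{-1}p',\hat{\mathfrak g})=O(\delta),\qquad F(p(t))-F(p(0))-t\zeta=O(\delta).$$

We claim that the solution of (6) from any matrix $\tilde x=p(0)+O(\delta)$ exists on $[0,1]$ and equals $p(t)+O(\delta)$.

Let $\pi$ be the orthogonal projection on $\hat{\mathfrak g}$. Solve $\tilde p'=\tilde p\cdot\pi(p^{-1}p')$ with $\tilde p(0)=\tilde x$. Then

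$$(\tilde pp^{-1})'=(\tilde pp^{-1})\cdot p\,\big(\pi(p^{-1}p')-p^{-1}p'\big)\,p^{-1},$$

so $\tilde p=p+O(\delta)$.

Both $\tilde p$ and $x$ move in the coset $\tilde x\hat G$. So $x=\tilde p\exp(u)$, with $u(t)\in\hat{\mathfrak g}$ continuous and $u(0)=0$, for as long as $u$ stays small. Since $F(x(t))=F(\tilde x)+t\zeta$, we have $F(\tilde p\exp u)-F(\tilde p)=O(\delta)$. Cramer's rule gives $\mathrm dF_{\tilde p}^{-1}=O(1)$, so $\|u\|=O(\delta+\|u\|^2)$. By continuity, $u=O(\delta)$. Thus $x$ stays in a compact set on which $\hat\Delta\ne0$, and the claim follows.

• *Existence.* Put $(p,p_*)=\sum_{j\le J}P_jt^j$. By (7), this polynomial is bounded by $2(J+1)M$ for $|t|\le2$, and by $8M$ for $|t|\le3/2$. The case $j=1$ of (7) gives $\zeta=O(1)$. Consider the polynomials

$$F(p)-F(x)-t\zeta,\qquad\det p-1,\qquad p_*\hat\Delta(p)-1,\qquad(1-\pi)\big(\operatorname{adj}(p)\,p'\big).$$

They vanish to order at least $J$ at $t=0$, because the corresponding expressions vanish for the exact series. They are bounded by $(2JM)^{\mathrm{poly}(\sigma)}$ for $|t|\le2$. By the Schwarz lemma, they are bounded by $(3/4)^J(2JM)^{\mathrm{poly}(\sigma)}$ for $|t|\le3/2$.

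For a suitable $J=\mathrm{poly}(\sigma,\log M)$, the shadowing claim therefore applies along every radius of the smaller disc. So $\mathbf x(t)$ is holomorphic and bounded by $9M$ there.

• *Computation.* Apply the claim again, with the exact solution as $p$ and with the approximate data in place of $x$ and $\zeta$. The perturbed solution is holomorphic for $|t|\le3/2$ and differs from the exact one by $O(\delta)$. Hence $\mathrm{poly}(\log M,\log(1/\delta))$ terms of its Taylor series give $x(1)$ with error $O(\delta)$.

These terms are computed recursively from the polynomial equation for $\mathbf x$, in exact rational arithmetic. Each $j!P_j$ is a polynomial over $\mathbb Z[i]$ in $\mathbf x$ and $\zeta$, whose degree and coefficient length are $\mathrm{poly}(\sigma,j)$. All numbers involved therefore have polynomial length. The sum is finally rounded to the working precision. **Q.E.D.**
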